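\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{col}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Isolation Kernel breaks the curse of dimensionality\\ for every log-concave distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isolation Kernel scores two points by the probability that they share a Voronoi cell of $\psi$ sampled points. It has been claimed to tell points apart in every dimension and under every distribution, but the claimed bound is false. We prove a dimension-free replacement. Under every log-concave distribution, whatever its dimension and covariance, two independent points share a cell with probability at most $C\psi^{-c}$, where $C$ and $c$ are universal. In high effective dimension the worst-case exponent is exactly $1/5$. It follows that log-concave data has limited hubness in every dimension, and that the kernel retrieves a sufficiently correlated nearest neighbor in sublinear time. Any bound of this form implies the thin-shell theorem of convex geometry, and our proof builds on the recent sharp form of that theorem.
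\end{abstract}

\section{Introduction}

Ting, Washio, Zhu and Xu \cite{TWZX} proposed that a simple data-dependent similarity escapes the curse of dimensionality. Isolation Kernel (IK) samples $\psi$ points, records which of them is closest to the input, and repeats this $t$ times. Their main theorem asserts that two independent inputs get the same record with probability at most $\psi^{-t}$, for all dimensions and distributions. They call this property distinguishability.

That assertion is incorrect, as we explain in Section~\ref{sec_all}. In high dimensions, a sampled point that lies unusually near the center of the data attracts many inputs, and it can attract a constant fraction of them. The question behind the assertion therefore still needs an answer: \textit{is there a broad class of distributions on which sampled Voronoi cells separate points at a rate that does not depend on the dimension?}

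We show that the log-concave distributions form such a class. They include all Gaussians, all uniform distributions on convex bodies, and all linear images of independent exponential or logistic variables. We assume neither independent coordinates, nor a well-conditioned covariance, nor a low intrinsic dimension.

This paper makes four contributions:
\begin{enumerate}[label=\Roman*, leftmargin=9mm]
\item Proving that the collision probability of IK is at most $C\psi^{-c}$, simultaneously for all log-concave distributions, all dimensions and all $\psi$ (Theorem~\ref{thm_uniform}).
\item Determining the sharp exponent in high effective dimension. There the correct worst-case form of $\psi^{-t}$ is $\psi^{-t/5}$, and independent exponential coordinates attain it (Theorems~\ref{thm_fifth} and~\ref{thm_sharp}).
\item Identifying the geometric reason. The exponent is tied to the thickness of the shell on which the distribution lives, and any positive universal exponent implies the thin-shell theorem.
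\item Deducing a dimension-free limit on hubness, and a guarantee that IK finds the single nearest neighbor of a correlated query in sublinear time (Corollaries~\ref{col_hub} and~\ref{col_search}).
\end{enumerate}

\section{Related work}

\subsection{The curse of dimensionality}

Beyer et al.\ \cite{Beyer} showed that distances from a query can lose their contrast as the dimension $d$ grows. The aspect of the curse that matters for Voronoi cells is hubness \cite{Hubs}: a few points become the nearest neighbors of many others.

Two regimes are classical. For fixed $d$, the cone argument of Stone \cite{Stone} bounds the probability that two points share a cell by $C^d/\psi$, and Devroye et al.\ \cite{DGLW} found the limit law of the mass of a cell. The cone bound is informative only when $\psi$ is exponential in $d$. At the other extreme, Newman, Rinott and Tversky \cite{NRT,NR} took independent coordinates, let $d\to\infty$ first, and obtained hubness from a Gaussian limit. We know of no earlier bound that covers dependent coordinates uniformly in $d$ and $\psi$.

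Our tools come from convex geometry. Klartag and Lehec \cite{KL} proved the thin-shell conjecture, and Chen and Klartag \cite{CK} found its sharp constant. Letwin \cite{Letwin} and Bizeul \cite{Bizeul} extended the sharp bound to general covariances. Bizeul, Klartag and Lehec \cite{BKL} presented a proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture, based on a criterion of Song and Zhang.

Closest in technique are two papers that do not concern nearest neighbors. Brazitikos and Milman \cite{BM} derived sub-Gaussian lower tails for the norm by following Gaussian tilts. Our inequality \eqref{eq_trace} is essentially an entropic form of their bound, and Lemma~\ref{lem_hub} adapts their method. Liu \cite{Liu} used Letwin's estimate for the normal approximation of bilinear forms; Lemma~\ref{lem_linear} is an analogue for Laplace transforms.

\subsection{Isolation Kernel}

IK was introduced in \cite{TZZ}, and its Voronoi version in \cite{Qin}. As in the analysis of \cite{TWZX}, the sampled points are independent draws from a distribution. We call them \emph{landmarks}.

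\begin{definition}
Let $z_1,\dots,z_\psi$ be independent landmarks with law $\mu$, and let $\theta_1,\dots,\theta_\psi$ be their Euclidean Voronoi cells. Then
\[
K_\psi(x,y)=P(x,y\in\theta_j\text{ for some }j).
\]
The feature map $\Phi(x)\in\{0,1\}^{t\times\psi}$ marks the cell of $x$ in each of $t$ independent partitionings.
\end{definition}

Thus $\ip{\Phi(x)}{\Phi(y)}$ is binomial with parameters $t$ and $K_\psi(x,y)$. For random $x,y$ independent of the landmarks, $P(\Phi(x)=\Phi(y))=\E K_\psi(x,y)^t$.

The same partitions underlie cluster pruning \cite{Pruning} and sampled inverted indexes \cite{Chavez}. For random partitions of the sphere, the collision exponent $(1-\rho)/(1+\rho)$ at correlation $\rho$ is familiar from locality-sensitive hashing \cite{AR}. There the designer chooses the law of the partition, whereas IK takes it from the data.

\section{Analyzing Isolation Kernel in terms of dimension-free distinguishability}

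A distribution is \emph{log-concave} if it has a density whose logarithm is concave, with the value $-\infty$ allowed. (A distribution carried by an affine subspace is handled inside that subspace.) We write $\Sigma$ for the covariance of $\mu$ and $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|$, and $\KL$ is relative entropy. The letters $c,C$ denote positive universal constants whose values may change.

\begin{definition}
A class of distributions has \textbf{dimension-free distinguishability} if $\E K_\psi(x,y)\to0$ as $\psi\to\infty$, uniformly over $\mu$ in the class, where $x,y\sim\mu$ are independent.
\end{definition}

All proofs are in Appendix~\ref{app_proofs}.

\subsection{An assumption on the distribution is needed}
\label{sec_all}

The proof of Theorem~2 in \cite{TWZX} bounds the probability that both points fall in one specified cell $\theta_j$. A collision can occur in any cell, and the sum over $j$ is missing. The following elementary observations show that the statement itself must change.

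\begin{prop}\label{prop_all}
Let $x,y$ and the landmarks be independent with law $\mu$.
\begin{enumerate}[label=(\alph*)]
\item $P(\Phi(x)=\Phi(y))\ge\psi^{-t}$ always holds. If $d=1$, this probability is at least $1/(t\psi)$.
\item Let $\mu$ be the equal mixture of $\mathcal N(0,I_m)$ and $\mathcal N(0,32I_m)$, placed in orthogonal subspaces. Then $\liminf_{m\to\infty}P(\Phi(x)=\Phi(y))\ge\frac14(1-2^{-\psi})^t$.
\end{enumerate}
\end{prop}

The mixture in (b) is the unequal-variance $w$-Gaussians model of \cite{TWZX}.

\subsection{Log-concave distributions have dimension-free distinguishability}

We begin with a lemma which says that changing the covariance of a log-concave distribution in many directions costs a proportional amount of entropy. Let $\zeta(u)=\min(|u|,u^2)$, and let $\lambda_i(A)$ be the $i$-th largest eigenvalue of $A$. We call the eigenvalues of $\Sigma^{-1/2}A\Sigma^{-1/2}$ the eigenvalues of $A$ \emph{relative to} $\Sigma$.

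\begin{lem}\label{lem_cov}
Let $\mu$ be log-concave with compact support. Let $\eta$ have covariance $A$, and suppose $b=\KL(\eta\|\mu)<\infty$. Let $(u_i)$ be either the logarithms of the eigenvalues of $A$ relative to $\Sigma$, or the numbers $\log(\lambda_i(A)/\lambda_i)$. Then
\[
\sum_{u_i<0}\zeta(u_i)\le20b .
\]
If $\eta$ is log-concave, then also $\sum_{u_i>0}\zeta(u_i)\le20b$.
\end{lem}

We study the neighborhood of $x$ through the normalized Gaussian weights familiar from t-SNE \cite{tSNE}:
\[
w_s(x,z)=\frac{e^{-s|x-z|^2/2}}{Z_s(x)},\qquad Z_s(x)=\int e^{-s|x-z|^2/2}\,\mu(dz).
\]
The next lemma is the core of the paper. It says that the neighborhoods of two independent points overlap little, at every bandwidth.

\begin{lem}\label{lem_key}
There are universal constants $\beta>\frac12$ and $c>0$ such that, for every log-concave $\mu$, every $s>0$ and independent $x,y,z\sim\mu$,
\[
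\E\big[w_s(x,z)^\beta\,w_s(y,z)^\beta\big]\le\det(I+s^2\Sigma^2)^{-c}.
\]
\end{lem}

For $\beta=\frac12$ the left side is at most $1$ for every distribution, by Cauchy--Schwarz. This corresponds to the trivial bound $K_\psi\le1$. Passing beyond $\frac12$ gains a power of $\psi$.

\begin{thm}\label{thm_uniform}
There are universal constants $c,C>0$ with the following property. Let $\mu$ be any log-concave distribution in any dimension, and let $x,y$ and the landmarks be independent with law $\mu$. Then for all $\psi\ge2$ and $t\ge1$,
\[
P(\Phi(x)=\Phi(y))\le\E K_\psi(x,y)\le C\psi^{-c}.
\]
If instead $x,y$ have a law $F\le M\mu$, and the landmarks have a law $G$ with $\mu/M\le G\le M\mu$, the same holds with $CM^5$ in place of $C$.
\end{thm}

In short, \textbf{on log-concave data, neither the dimension nor the covariance can make the Voronoi partition collapse}.

\subsection{The worst-case exponent in high dimensions is one fifth}

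Define the \emph{effective dimension} $r=\|\Sigma\|^2/\lambda_1^2$. It equals $d$ when $\Sigma=I$.

\begin{definition}
Let $0\le\rho<1$. A \textbf{$\rho$-pair} is a log-concave random vector $(x,y)\in\R^{2d}$ in which $x$ and $y$ each have the mean and covariance of $\mu$, and their cross-covariance is $\rho\Sigma$.
\end{definition}

Two independent samples form a $0$-pair. For centered $\mu$ and independent $x,x'\sim\mu$, the points $x$ and $\rho x+\sqrt{1-\rho^2}\,x'$ form a $\rho$-pair.

\begin{thm}\label{thm_fifth}
For every $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that the following holds for every log-concave $\mu$, every $\rho$-pair $(x,y)$ and every $\psi\ge C_\epsilon$. Except with probability at most $C_\epsilon\exp(-c_\epsilon\sqrt{r/\log\psi})$,
\begin{enumerate}[label=(\alph*)]
\item $K_\psi(x,y)\le\psi^{-1/5+\epsilon}$ if $\rho=0$; and
\item $K_\psi(x,y)\ge\psi^{-\frac{1-\rho}{1+\rho}-\epsilon}$.
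\end{enumerate}
\end{thm}

To show that $1/5$ is optimal we use the classical Gaussian limit, as in \cite{NRT,NR}. Define the \emph{thin-shell ratio} $V(\mu)=\Var(|z-\E z|^2)/\|\Sigma\|^2$, where $z\sim\mu$.

\begin{thm}\label{thm_sharp}
Let $\mu$ be log-concave. Draw $x,y$ and the landmarks independently from the product $\mu^{\otimes m}$. Then
\[
\lim_{m\to\infty}\E K_\psi(x,y)\ge\psi^{-\frac{2}{2+V(\mu)}-o(1)}\qquad(\psi\to\infty).
\]
The exponential distribution has $V=8$. Hence the number $1/5$ in Theorem~\ref{thm_fifth} cannot be increased.
\end{thm}

Products of log-concave distributions are log-concave. So Theorem~\ref{thm_uniform} with exponent $c$ forces $V(\mu)\le2/c-2$ for every log-concave $\mu$, which is the thin-shell theorem. In the same way, Theorem~\ref{thm_fifth}(a) forces the sharp bound $V(\mu)\le8$. Any proof of these two theorems must therefore contain a thin-shell estimate.

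\subsection{What $\psi$ and $t$ contribute}

Raising $\psi$ helps in every dimension, by Theorem~\ref{thm_uniform}. Raising $t$ need not give an exponential gain in low dimensions, by Proposition~\ref{prop_all}(a). In high dimensions it does. Taking $t$-th moments in Theorem~\ref{thm_fifth}(a) gives, after adjusting the constants,
\[
P(\Phi(x)=\Phi(y))\le2\,\psi^{-(1/5-\epsilon)t}
\qquad\text{if }\psi\ge C_\epsilon\text{ and }r\ge C_\epsilon t^2\log^3\psi .
\]
Since $\E K_\psi^t\ge(\E K_\psi)^t$, Theorem~\ref{thm_sharp} shows that the exponent $t/5$ is optimal for every $t$.

\section{The impact of distinguishability on hubness and search}

\subsection{Hubness}

For arbitrary high-dimensional data, one point can be the nearest neighbor of all the others. Log-concavity rules this out by a polynomial margin.

\begin{col}\label{col_hub}
Draw $n$ independent points from any log-concave distribution in any dimension. With probability at least $1-Cn^{-c}$, none of them is the nearest neighbor of more than $n^{1-c}$ others, and each of their Voronoi cells has mass at most $n^{-c}$.
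\end{col}

\subsection{Finding the single nearest neighbor}

The \emph{IK index} stores the list of data points in each cell of each partitioning. Given a query $q$, it computes $\Phi(q)$, reads the $t$ corresponding lists, and returns the point that appears most often. This point maximizes $\ip{\Phi(q)}{\Phi(\cdot)}$.

\begin{col}\label{col_search}
Fix $\rho\in(\frac23,1)$ and $\epsilon>0$. Let $x_1,\dots,x_n$ be independent samples from a log-concave $\mu$ with $r\ge C_{\rho,\epsilon}\log^3n$. Let $(x_1,q)$ be a $\rho$-pair independent of $x_2,\dots,x_n$. There are $\psi$ and $t$, depending only on $n,\rho,\epsilon$, for which the following hold with probability tending to $1$ as $n\to\infty$, uniformly in $\mu$.
\begin{enumerate}[label=(\alph*)]
\item The point $x_1$ is the unique Euclidean nearest neighbor of $q$, and the unique maximizer of $\ip{\Phi(q)}{\Phi(x_i)}$.
\item The IK index answers the query with at most $n^{\frac{5}{3(1+\rho)}+\epsilon}$ distance evaluations and list accesses.
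\end{enumerate}
\end{col}

The exponent $\frac{5}{3(1+\rho)}$ is below $1$ for every $\rho>\frac23$.

\section{Discussion}

The exponent $c$ produced by the proof of Theorem~\ref{thm_uniform} is small. We obtain the sharp value $1/5$ only in high effective dimension. We do not know whether $\E K_\psi\le\psi^{-1/5+o(1)}$ holds uniformly in all dimensions. It would follow if Lemma~\ref{lem_key} held for every $\beta\in(\frac12,\frac35)$, with $c$ depending on $\beta$.

Our results are consistent with \cite{Beyer}. Corollary~\ref{col_search} concerns a query that has a correlated partner in the data, and it makes no claim about a query independent of all the data. Purpose-built hashing schemes \cite{AR} have a smaller search exponent. The corollary shows that IK succeeds as it stands, without knowledge of the distribution.

Proposition~\ref{prop_all}(b) shows that Theorem~\ref{thm_uniform} does not extend to all mixtures of two Gaussians. It remains to determine which mixtures of log-concave clusters have dimension-free distinguishability.

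\section{Conclusions}

Isolation Kernel has dimension-free distinguishability on the whole class of log-concave distributions. A landmark can win a query by being close to the center, which helps it with all queries, or by being aligned with that particular query. Log-concavity keeps the first advantage within a constant multiple of the second at every scale. In high dimensions the ratio of their variances is at most $2$, and this ratio gives the exponent $1/5$.

\appendix

\section{Results used in the proofs}

We use three classical facts. Linear images of log-concave laws are log-concave (Pr\'ekopa). A log-concave law reweighted by $e^{\ip{\xi}{z}-s|z|^2/2}$ has covariance at most $I/s$ (Brascamp--Lieb). Finally, $\log\E_\mu e^f=\sup_\eta\{\E_\eta f-\KL(\eta\|\mu)\}$ (the Gibbs principle). We also use two recent results.

\begin{fact}[{\cite[Theorems 1.2 and 2.5]{Letwin}}, extending \cite{CK}]\label{fact_stein}
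Let $x$ be log-concave with mean $m$ and covariance $A$. Then $\Var|x-m|^2\le8\|A\|^2$. Moreover, there is a positive semidefinite matrix field $\tau(x)$, the Stein kernel, with $\E\tau=A$ and
\[
\E\ip{x-m}{f(x)}=\E\tr(\tau\,\nabla f),\qquad \E\|H\tau H^\top\|^2\le2\|HAH^\top\|^2
\]
for every $C^1$ vector field $f$ with bounded derivative and every matrix $H$.
\end{fact}

The kernel is the moment-map kernel of Fathi \cite{Fathi}. The bound on it is stated in \cite{Letwin} for regular isotropic laws. For a general isotropic law, take regular approximations $x_k$ whose moments up to order four converge \cite[Section~3]{CK}. The pairs $(x_k,\tau_k(x_k))$ are bounded in $L^2$, so a subsequence converges in law to some $(x,\tilde\tau)$. By uniform integrability, Fatou's lemma and Jensen's inequality, $\tau=\E[\tilde\tau\mid x]$ has the stated properties. General covariances follow because $H\tau H^\top$ is a Stein kernel of $Hx$ for invertible $H$.

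\begin{fact}[KLS theorem {\cite[Theorem 1.1]{BKL}}, in two standard equivalent forms]\label{fact_kls}
Let $\xi$ be log-concave with covariance at most $\sigma^2I$. For every $1$-Lipschitz $f$ and every $u>0$,
\[
\E|f(\xi)-\E f(\xi)|\le C\sigma\,\E|\nabla f(\xi)|,\qquad P\big(|f(\xi)-\E f(\xi)|\ge u\sigma\big)\le2e^{-cu}.
\]
\end{fact}

Fact~\ref{fact_kls} is needed only for Theorem~\ref{thm_fifth} and its consequences.

\section{Proofs of Lemmas and Theorems}
\label{app_proofs}

We translate $\mu$ to have mean zero, and put
\[
U(z)=\tfrac12(\tr\Sigma-|z|^2),\qquad f_x(z)=U(z)+\ip{x}{z},\qquad
\Lambda(s,\xi)=\log\int e^{sU(z)+\ip{\xi}{z}}\mu(dz).
\]
The nearest landmark to $x$ is the one that maximizes $f_x$. The function $\Lambda$ is convex, and it is nonnegative by Jensen's inequality. Let $\mu_{s,\xi}$ be the log-concave law with density $e^{sU+\ip{\xi}{z}-\Lambda(s,\xi)}$ relative to $\mu$. Its mean and covariance are the gradient and Hessian of $\Lambda$ in $\xi$. Also,
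\begin{equation}\label{eq_w}
\log w_s(x,z)=sf_x(z)-\Lambda(s,sx).
\end{equation}
Scalar functions act on symmetric matrices through their eigenvalues. We write $A\wedge u$ for $\min(A,u)$ in this sense.

\subsection{Proof of Proposition \ref{prop_all}}

Given the landmarks, $\Phi(x)$ and $\Phi(y)$ are i.i.d.\ and take at most $\psi^t$ values. When $d=1$ they take at most $t\psi$ values. Cauchy--Schwarz gives (a).

For (b), suppose that $x$ and $y$ are in the wide cluster and that every partitioning has a landmark in the narrow cluster. This has probability $\frac14(1-2^{-\psi})^t$. By the law of large numbers, the squared distance from $x$ is $(64+o(1))m$ to a wide landmark, and $|x|^2+|z|^2=(33+o(1))m$ to a narrow landmark $z$. So with probability tending to $1$, the point $x$ selects the narrow landmark of smallest norm, and so does $y$. \qed

\subsection{Proof of Lemma \ref{lem_cov}}

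\textbf{Step 1: a lower bound on Stein kernels.}
Let $g(a)=1-(1-a)_+^2$. For $a\ge0$ this function is nondecreasing, and it satisfies $g(a)\ge2a-a^2$ and $\min(1,a)\le g(a)\le\min(1,2a)$.

Let $\tau$ be a kernel as in Fact~\ref{fact_stein}, with mean $\Gamma$, and let $u>0$. Choose $0\preceq H\preceq I$ with $H\Gamma H=\Gamma\wedge u$. Since $\lambda_i(H\tau H)\le\lambda_i(\tau)$,
\begin{equation}\label{eq_g}
\E\tr g\Big(\frac{\tau}{2u}\Big)\ge\frac{\E\tr(H\tau H)}{u}-\frac{\E\|H\tau H\|^2}{4u^2}\ge\frac12\tr g\Big(\frac\Gamma u\Big).
\end{equation}
Differentiating twice verifies that $\log(1+a)=\int_0^\infty g(a/u)\,u^2(1+u)^{-3}du$. Integrating \eqref{eq_g} therefore gives
\begin{equation}\label{eq_logdet}
2\,\E\log\det(I+\tau/2)\ge\log\det(I+\Gamma).
\end{equation}

\textbf{Step 2: transport.}
Let $\chi(a)=a-1-\log a$. Let $\nabla\varphi$ be the Brenier map from $\mu$ to $\eta$, and let $S$ be the almost everywhere Hessian of the convex function $\varphi$. We recall the inequality
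\begin{equation}\label{eq_CE}
\E_\mu\tr\chi(S)\le b,
\end{equation}
which goes back to Cordero-Erausquin \cite{CE}. Write $\mu(\cdot)$ and $\eta(\cdot)$ for the densities. Then $\mu(x)=\eta(\nabla\varphi(x))\det S(x)$ holds $\mu$-almost everywhere \cite{McCann}. For $0<u<1$, a change of variables and log-concavity give
\[
1\ge\int\mu\big((1-u)x+u\nabla\varphi\big)\det\big((1-u)I+uS\big)dx
\ge\E_\mu\Big[\Big(\frac{\eta}{\mu}(\nabla\varphi)\Big)^{-u}\,\frac{\det((1-u)I+uS)}{(\det S)^u}\Big].
\]
By Jensen's inequality, $ub\ge\E_\mu\tr[\log((1-u)I+uS)-u\log S]$. The integrand is nonnegative. Dividing by $u$ and letting $u\to0$ gives \eqref{eq_CE} by Fatou's lemma.

The Brenier map from $\eta$ to $\mu$ has derivative $S^{-1}$ at the corresponding point \cite{McCann}, and $\chi(1/a)\ge\chi(a)$ for $a\le1$. So in either direction, the derivative $S$ of the Brenier map satisfies $\E\tr\chi(S\wedge1)\le b$ under the source law.

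\textbf{Step 3: combining the two.}
Let $(\eta_0,\eta_1)$ be $(\mu,\eta)$, or $(\eta,\mu)$ if $\eta$ is log-concave. Diagonalize both covariances by a linear change of variables. Let $\sigma_i$ be the standard deviation of coordinate $i$ under $\eta_1$ divided by that under $\eta_0$. Discard the coordinates with $\sigma_i\ge1$. This preserves log-concavity and does not increase relative entropy. Rescale the remaining coordinates so that their variances under $\eta_0$ are $1/\sigma_i-1$.

In these coordinates, let $x\sim\eta_0$ have Stein kernel $\tau$, and let $\nabla\varphi$, with derivative $S$, be the Brenier map to $\eta_1$. The supports are compact, so $\varphi$ can be taken Lipschitz on the whole space. Applying Fact~\ref{fact_stein} to mollifications of $\nabla\varphi$ and using Fatou's lemma gives $\E\ip{x-\E x}{\nabla\varphi(x)}\ge\E\tr(\tau S)$. By Cauchy--Schwarz in each coordinate, the left side is at most $\sum_i(1/\sigma_i-1)\sigma_i$.

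For positive definite $X,Y$ we have $\tr(XY-I)\ge\log\det(XY)$. Take $X=I+\tau/2$ and $Y=S\wedge1$, and then use \eqref{eq_logdet} and Step~2:
\[
\sum_i(1-\sigma_i)\ge\E\tr(\tau S)\ge2\,\E\log\det(I+\tau/2)-2\,\E\tr\chi(S\wedge1)\ge\sum_i\log\frac1{\sigma_i}-2b .
\]
Thus $\sum_{\sigma_i<1}\chi(\sigma_i)\le2b$. In other words, for the logarithms $u_i$ of the relative eigenvalues,
\[
\sum_i\chi(e^{-(u_i)_-/2})\le2b,\qquad\text{and, for log-concave }\eta,\qquad\sum_i\chi(e^{-(u_i)_+/2})\le2b .
\]
The summands are convex in $u_i$. The vector $(\log(\lambda_i(A)/\lambda_i))_i$ is majorized by $(u_i)_i$ \cite[Section~III.4]{Bhatia}, so it obeys the same bounds. Finally, $\chi(e^{-|u|/2})\ge\zeta(u)/10$. \qed

\medskip
We record two consequences. Since $(1-e^u)_+^2\le\zeta(u)$, Cauchy--Schwarz gives, for every $\eta$,
\begin{equation}\label{eq_trace}
\tr\Sigma-\tr A\le\sqrt{20b}\,\|\Sigma\|.
\end{equation}
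For log-concave $\eta$ and $R\ge2$,
\begin{equation}\label{eq_count}
\text{at most }Cb/\log R\text{ eigenvalues of $A$ relative to $\Sigma$ lie outside }[1/R,R].
\end{equation}

\subsection{Proof of Lemma \ref{lem_key}}

By conditioning $\mu$ on large balls and using Fatou's lemma, we may assume that it has compact support. By scaling, we may assume $s=1$. Write $w=w_1$, $Z=Z_1$, $\Lambda(x)=\Lambda(1,x)$ and $\mu_x=\mu_{1,x}$. Let $Q$ project onto the eigenvectors of $\Sigma$ with $\lambda_i\le1$, and set
\[
\Xi=\sum_i\log(1+\lambda_i^2),\qquad\Theta=\sum_i\min(1,\lambda_i)^2\le2\,\Xi,\qquad T=\tr(Q\Sigma).
\]
The function $\phi(\beta)=\log\E[w(x,z)^\beta w(y,z)^\beta]$ is convex. We will show that
\begin{equation}\label{eq_goal}
\phi(\beta_0)\le\Xi\ \text{ for a universal }\beta_0>\tfrac12,\qquad\text{and}\qquad\phi(\tfrac12)\le-c\,\Xi .
\end{equation}
Convexity then gives $\phi(\beta)\le-c\,\Xi/2$ for a universal $\beta$ slightly above $\frac12$, which is the lemma.

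\textbf{Step 1: the normalizing factor.}
We claim that every log-concave $\eta$ with $b=\KL(\eta\|\mu)<\infty$ satisfies
\begin{equation}\label{eq_Z}
\E_\eta[-\log Z]\le T+C(\Xi+b).
\end{equation}
Let $x\sim\eta$, and work in an eigenbasis of its covariance, with eigenvalues $a_1\ge a_2\ge\cdots$. We use the Gaussian test channel of rate--distortion theory: observe $Y_i=\sqrt{(1-1/a_i)_+}\,x_i$ plus independent standard Gaussian noise. The Gaussian maximum entropy bound and the best linear estimator give
\[
I(x;Y)\le\tfrac12\sum_i\log_+a_i,\qquad\E\tr\Cov(x\mid Y)\le\sum_i\min(1,a_i).
\]
Let $\eta_Y$ be the law of $x$ given $Y$. By the Gibbs principle,
\[
-\log Z(x)\le\tfrac12\int|x-z|^2\,\eta_Y(dz)+\KL(\eta_Y\|\mu).
\]
The right side has expectation $\E\tr\Cov(x\mid Y)+I(x;Y)+b$. This is at most $b+\sum_i\omega(a_i)$, where $\omega(a)=\min(1,a)+\log_+a$.

Since $\frac{d}{du}\omega(\lambda e^u)=\min(1,\lambda e^u)$, considering $u\le1$ and $u>1$ separately gives
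\[
\omega(\lambda e^u)\le\omega(\lambda)+2\min(1,\lambda)^2+\zeta(u).
\]
Lemma~\ref{lem_cov} and $\sum_i\omega(\lambda_i)\le T+\Theta+\Xi$ now give \eqref{eq_Z}.

\textbf{Step 2: the first half of \eqref{eq_goal}.}
Fix $\beta>0$. In the rest of this proof, $(x,y,z)$ has density $e^{-\phi(\beta)}w(x,z)^\beta w(y,z)^\beta$ relative to $\mu^{\otimes3}$. Given $z$, the points $x$ and $y$ are independent with a common law $\eta_z$. This law is log-concave, because $\log w(\cdot,z)$ is concave by \eqref{eq_w}. Put
\[
a=\KL(\text{law of }z\,\|\,\mu),\qquad b=\E\,\KL(\eta_z\|\mu),\qquad\ell=\E\log w(x,z),\qquad\bar x=\tfrac12(x+y).
\]
The law of $(x,z)$ has relative entropy $a+b$, and the law of $(x,y,z)$ has relative entropy $a+2b$. Hence
\begin{equation}\label{eq_ab}
\phi(\beta)=2\beta\ell-a-2b,\qquad\ell\le a+b,
\end{equation}
where the inequality is the Gibbs principle together with $\int w\,d\mu^{\otimes2}=1$. Applying \eqref{eq_Z} to $\eta_z$ gives
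\begin{equation}\label{eq_upper}
\ell+\tfrac12\E|x-z|^2\le T+C(\Xi+b).
\end{equation}
Under $\mu^{\otimes3}$, the vectors $Q(x-z)$ and $Q(\bar x-z)$ are log-concave, with covariances $2Q\Sigma$ and $\frac32Q\Sigma$. Since $\|Q\Sigma\|^2\le\Theta$, inequality \eqref{eq_trace} gives
\begin{equation}\label{eq_lower}
\E|x-z|^2\ge2T-C\sqrt{\Theta(a+b)},\qquad\E|\bar x-z|^2\ge\tfrac32T-C\sqrt{\Theta(a+2b)}.
\end{equation}
The term $T$ cancels between \eqref{eq_upper} and \eqref{eq_lower}. So for a universal $C_0\ge1$,
\begin{equation}\label{eq_half}
\ell\le a/2+C_0(\Xi+b).
\end{equation}
Let $c_0=1/(2C_0)$. Averaging \eqref{eq_half} and $\ell\le a+b$ with weights $c_0$ and $1-c_0$ gives $\ell\le(1-c_0/2)(a+2b)+\Xi/2$. By \eqref{eq_ab}, $\phi(\beta_0)\le\Xi$ for $\beta_0=1/(2-c_0)$.

\textbf{Step 3: the conditional covariance at $\beta=\frac12$.}
Now take $\beta=\frac12$, and let $\delta=-\phi(\frac12)=a+2b-\ell$. We must show $\delta\ge c\,\Xi$, so we may assume $\delta\le\Xi/320$. From \eqref{eq_ab} and \eqref{eq_half},
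\[
b\le\delta,\qquad\ell\ge-\delta,\qquad a\le C\,\Xi .
\]
Let $\Gamma_z$ be the covariance of $\eta_z$, and write its decreasing eigenvalues as $\gamma_i=\lambda_ie^{u_i}$. Lemma~\ref{lem_cov} gives $\E\sum_i\zeta(u_i)\le40\delta$. The parallelogram law, \eqref{eq_upper} and \eqref{eq_lower} give
\[
\E\tr\Gamma_z=\tfrac12\E|x-y|^2=2\,\E|x-z|^2-2\,\E|\bar x-z|^2\le T+C\,\Xi .
\]
We have the elementary bounds
\[
\min(1,\gamma_i)\ge\min(1,\lambda_i)-\min(1,\lambda_i)^2-\zeta(u_i),\qquad
\min(1,\gamma_i)^2\le e^2\min(1,\lambda_i)^2+\zeta(u_i).
\]
Therefore, for a universal $C_1\ge1$,
\begin{equation}\label{eq_gamma}
\E\sum_i(\gamma_i-1)_+\le C_1\Xi,\qquad\E\sum_i\min(1,\gamma_i)^2\le C_1\Xi .
\end{equation}
At most $\Theta$ indices have $\lambda_i>1$. For each of them,
\[
\log\lambda_i=\log\gamma_i-u_i\le\log(4C_1)+\frac{(\gamma_i-1)_+}{4C_1}+1+\zeta(u_i).
\]
Hence $\Xi\le\Theta+2\sum_i\log_+\lambda_i\le C\Theta+\Xi/2+80\delta$, and so $\Xi\le C\Theta$. It remains to prove $\delta\ge c\,\Theta$.

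\textbf{Step 4: comparison of covariances.}
Let $B=\frac12(\Lambda(x)+\Lambda(y))-\Lambda(\bar x)\ge0$. Then $\sqrt{w(x,z)w(y,z)}=e^{-B}w(\bar x,z)$. So $z$ has law $\mu_{\bar x}$ given $(x,y)$, and $(x,y)$ has density $e^{\delta-B}$ relative to $\mu^{\otimes2}$. Nonnegativity of relative entropy and the chain rule give
\begin{equation}\label{eq_B}
\E B\le\delta,\qquad\E\,\KL(\mu_{\bar x}\|\mu)\le a+2b\le C\Theta .
\end{equation}

Let $\varepsilon\in(0,\frac12)$ be a constant to be chosen at the end. The constants $C$ and $R$ below do not depend on it. Put $x_\varepsilon=(1-\varepsilon)x+\varepsilon y$ and $A=\nabla^2\Lambda(x_\varepsilon)$. Then $A$ is the covariance of $\mu_{x_\varepsilon}$, and $A\preceq I$.

The function $k(u)=\Lambda(\bar x+u(x-\bar x))-\Lambda(\bar x)-u\ip{\nabla\Lambda(\bar x)}{x-\bar x}$ is convex and nonnegative, and $k(1)+k(-1)=2B$. At $u=1-2\varepsilon$,
\[
\KL(\mu_{x_\varepsilon}\|\mu_{\bar x})=uk'(u)-k(u)\le k'(u)\le\frac{k(1)}{2\varepsilon}\le\frac B\varepsilon .
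\]
Apply \eqref{eq_count} to $\mu_{\bar x}$ relative to $\mu$ with ratio $R/2$, and to $\mu_{x_\varepsilon}$ relative to $\mu_{\bar x}$ with ratio $2$. By \eqref{eq_B}, for a large universal $R$ there is a subspace of codimension $N$ on which, as quadratic forms,
\begin{equation}\label{eq_N}
\Sigma/R\le A\le R\,\Sigma,\qquad\text{where}\quad\E N\le\Theta/16+C\delta/\varepsilon .
\end{equation}

\textbf{Step 5: the second half of \eqref{eq_goal}.}
Symmetry in $x,y$ and convexity give $\E\Lambda(x_\varepsilon)\ge\E\Lambda(\bar x)$. Hence
\[
\delta\ge\E B\ge\E[\Lambda(x)-\Lambda(x_\varepsilon)]\ge\varepsilon\,\E\ip{\nabla\Lambda(x_\varepsilon)}{x-y}.
\]
Condition on $z$, and let $\tau$ be the Stein kernel of $\eta_z$. Every estimate involving $\tau$ is made for fixed $z$ and then averaged. Applying Fact~\ref{fact_stein} once in $x$ and once in $y$ gives
\begin{equation}\label{eq_two}
\delta/\varepsilon\ge(1-\varepsilon)\,\E\tr(\tau(x)A)-\varepsilon\,\E\tr(\tau(y)A).
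\end{equation}

For the first term, let $\tau'=\Sigma^{1/2}\tau(x)\Sigma^{1/2}$. By \eqref{eq_N}, at most $N$ eigenvalues of $\Sigma^{-1/2}A\Sigma^{-1/2}$ are below $1/R$. So
\[
R\tr(\tau(x)A)\ge\sum_{i>N}\lambda_i(\tau')\ge\tr g(\tau'/2)-N .
\]
Let $N'$ count the eigenvalues of $\Gamma_z$ relative to $\Sigma$ that are below $\frac12$. Then $\E N'\le C\delta$ by \eqref{eq_count}, and $\lambda_i(\Sigma^{1/2}\Gamma_z\Sigma^{1/2})\ge\lambda_{i+N'}^2/2$ by the min--max principle. By \eqref{eq_g},
\[
\E[\tr g(\tau'/2)\mid z]\ge\tfrac12\tr g(\Sigma^{1/2}\Gamma_z\Sigma^{1/2})\ge\tfrac14(\Theta-N').
\]
Consequently $\E\tr(\tau(x)A)\ge3\Theta/(16R)-C\delta/\varepsilon$.

For the second term, let $P_z$ project onto the eigenvectors of $\Gamma_z$ with $\gamma_i>2$, and let $Q_z=I-P_z$. Since $\tau\preceq2P_z\tau P_z+2Q_z\tau Q_z$ and $0\preceq A\preceq I$,
\[
\tr(\tau A)\le2\tr(P_z\tau P_z)+\|Q_z\tau Q_z\|^2+\|A\|^2 .
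\]
By Fact~\ref{fact_stein}, the first two terms have total conditional expectation at most $4\sum_i(\gamma_i-1)_++8\sum_i\min(1,\gamma_i)^2$. By \eqref{eq_N} and $A\preceq I$, we have $\|A\|^2\le N+R^2\Theta$. Together with \eqref{eq_gamma}, this gives $\E\tr(\tau(y)A)\le C\Theta+C\delta/\varepsilon$.

Substituting both estimates into \eqref{eq_two} yields
\[
C\delta/\varepsilon\ge\Big(\frac{3}{32R}-C\varepsilon\Big)\Theta .
\]
A small universal $\varepsilon$ gives $\delta\ge c\,\Theta$, which completes the proof of \eqref{eq_goal}. \qed

\subsection{Proof of Theorem \ref{thm_uniform}}

We first pass from Gaussian weights to balls. Let $B_x$ be the closed ball centered at $x$ with $\mu(B_x)=p$, and put $I_x(s)=\min_{z\in B_x}\log w_s(x,z)$.

\begin{lem}\label{lem_ball}
Let $L=\log(1/p)\ge2$. Then $I_x$ is concave on $[0,\infty)$, $I_x(0)=0$ and $I_x\le L$. Moreover, $I_x(s)\ge L-\log L-1$ for some $s>0$.
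\end{lem}

\begin{proof}
Let $a_0$ be half the squared radius of $B_x$. Then $I_x(s)=-sa_0-\log Z_s(x)$, which is concave and vanishes at $0$. The bound $I_x\le L$ follows from $\int w_s(x,z)\,\mu(dz)=1$.

The function $H(a)=\mu\{z:|x-z|^2/2\le a\}$ is log-concave by Pr\'ekopa's theorem. It equals $p$ at $a_0$ and tends to $1$. So $\log H$ has a supporting line at $a_0$ with slope $s_0>0$. Thus $H(a)\le\min(1,e^{s_0(a-a_1)})$, where $a_1=a_0+L/s_0$. For $s=(1-1/L)s_0$,
\[
Z_s(x)=s\int e^{-sa}H(a)\,da\le\frac{s_0}{s_0-s}\,e^{-sa_1}=Le^{-sa_0-L+1}.\qedhere
\]
\end{proof}

Scale so that $\|\Sigma\|=1$. Let $p$ be below a small universal constant $p_0$, and put $W=e^{L-\log L-1}\ge e$. Call $x$ \emph{good} if $I_x(s)\ge\log W$ for some $s\ge p$.

If $x$ is not good, then $I_x(s)\ge1$ for some $s<p$. By \eqref{eq_w} and $\Lambda\ge0$, this gives $f_x\ge1/p$ on $B_x$, so $\int f_x^2\,d\mu\ge1/p$. Fact~\ref{fact_stein} gives $\E f_x(z)^2=1+V(\mu)/4\le3$ for independent $x,z\sim\mu$. Hence $x$ is good with probability at least $1-3p$.

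Take $\beta$ from Lemma~\ref{lem_key}, and fix a universal $\alpha<1$ with $2\alpha\beta>1$. Let $s_j=p\alpha^{-j}$ for $j\ge0$. By concavity and $I_x(0)=0$, every good $x$ has $I_x(s_j)\ge\alpha\log W$ for some $j$. Therefore
\[
\mathbf 1(x\text{ is good},\ z\in B_x)\le W^{-\alpha\beta}\sum_{j\ge0}w_{s_j}(x,z)^\beta .
\]
Average over $x$ and take the norm in $L^2(\mu)$ with respect to $z$. By Lemma~\ref{lem_key} and $\det(I+s^2\Sigma^2)\ge1+s^2$, the result is at most
\[
W^{-\alpha\beta}\sum_{j\ge0}(1+s_j^2)^{-c/2}\le CLW^{-\alpha\beta}.
\]
Squaring, and adding the contribution of the points that are not good, we obtain
\begin{equation}\label{eq_overlap}
\E\,\mu(B_x\cap B_y)\le CL^2W^{-2\alpha\beta}+6p^2\le Cp^{1+c}
\end{equation}
for a universal $c\in(0,1)$.

Now let $F,G,M$ be as in the theorem; the first assertion is the case $M=1$. If both $B_x$ and $B_y$ contain a landmark, then a common nearest landmark of $x$ and $y$ lies in $B_x\cap B_y$. So
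\begin{equation}\label{eq_K}
K_\psi(x,y)\le2e^{-\psi p/M}+\psi M\,\mu(B_x\cap B_y).
\end{equation}
Take $p=M\log\psi/\psi$. If $p\ge p_0$, the theorem is trivial for large $C$. Otherwise, \eqref{eq_overlap} and $F\le M\mu$ give
\[
\E K_\psi(x,y)\le2/\psi+CM^3\psi\,p^{1+c}\le CM^5\psi^{-c/2}.
\]
Finally, $K_\psi^t\le K_\psi$. \qed

\subsection{Proof of Theorem \ref{thm_fifth}}

By truncation followed by an affine map, $\mu$ is a limit in total variation of compactly supported log-concave laws with the same mean and covariance. Their kernels $K_\psi$ converge uniformly, and they have the same $\rho$-pairs. Since $\epsilon$ is arbitrary, we may assume that $\mu$ has compact support.

Scale so that $\|\Sigma\|=1$, and put
\[
L=\log\psi\ge1,\qquad\kappa=\sqrt{L/r}=\lambda_1\sqrt L,\qquad h(s)=\Lambda(s,0).
\]
Fix $N\ge1$, to be chosen in terms of $\epsilon$. We may assume that $\kappa$ is as small as we like in terms of $N$, since otherwise the stated failure probability exceeds $1$ for large $C_\epsilon$. In this subsection, $o(1)$ denotes a quantity that tends to $0$ with $\kappa$, at a rate depending only on $N$.

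For $0<s\le N\sqrt L$ and any $\xi$, let $\mu_{s,\xi}$ have covariance $A$ and relative entropy $b$ with respect to $\mu$. We claim that
\begin{equation}\label{eq_stable}
\|A-\Sigma\|\le o(1)\,\sqrt b/s .
\end{equation}
Let $X=\Sigma^{-1/2}A\Sigma^{-1/2}$ and $R=\kappa^{-1/2}$. By Lemma~\ref{lem_cov},
\[
\|\Sigma^{1/2}(X\wedge R-I)\Sigma^{1/2}\|\le C\lambda_1R\sqrt b\le CN\sqrt\kappa\,\sqrt b/s .
\]
The remainder $\Sigma^{1/2}(X-RI)_+\Sigma^{1/2}$ lies between $0$ and $A\preceq I/s$. By \eqref{eq_count}, its rank is at most $Cb/\log R$. This proves \eqref{eq_stable}.

The next two lemmas measure the advantage of being central and the advantage of being aligned.

\begin{lem}\label{lem_hub}
For $0<s\le N\sqrt L$, we have $0\le sh'(s)-h(s)\le(1+o(1))s^2$ and $h''(s)\le C$.
\end{lem}

\begin{proof}
Note that $sh'(s)-h(s)=\KL(\mu_{s,0}\|\mu)$. For $0\le u\le s$, let $\xi_u$ minimize the strongly convex function $|\xi|^2/2+(s-u)\Lambda(u,\xi)$. Then $\xi_u$ is smooth in $u$, and $\xi_0=\xi_s=0$. If $m_u$ and $A_u$ are the mean and covariance of $\eta_u=\mu_{u,\xi_u}$, then $\xi_u=-(s-u)m_u$.

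Put $q(z)=|z-m_u|^2/2$ and $l(z)=(s-u)\ip{m_u'}{z}$. Up to terms that do not depend on $z$,
\[
\log\frac{d\eta_u}{d\mu}=-s\ip{m_u}{z}-uq,\qquad\frac{\partial}{\partial u}\log\frac{d\eta_u}{d\mu}=-q-l .
\]
Taking covariances under $\eta_u$, we get $m_u'=-\Cov(z,q+l)$. Hence $\Cov(l,q+l)=-(s-u)|m_u'|^2\le0$, and so $\Cov(q,l)\le0$.

Let $J(u)=\KL(\eta_u\|\mu)+s|m_u|^2/2$, so that $J(0)=0$. The derivative of the relative entropy is the covariance of the two displayed functions. By Fact~\ref{fact_stein},
\[
J'(u)=u\Cov(q,q+l)\le u\Var q\le2u\|A_u\|^2 .
\]
Compact support makes $J_*=\sup_{0<u\le s}J(u)/u^2$ finite. By \eqref{eq_stable}, $\|A_u\|\le1+o(1)\sqrt{J_*}$. Integrating gives $J_*\le(1+o(1)\sqrt{J_*})^2$, so $J_*\le1+o(1)$.

At $u=s$ this proves the first assertion, and it also gives $|m_s|^2\le3s$. Finally,
\[
h''(s)=\Var(q+\ip{m_s}{z})\le4\|A_s\|^2+2|m_s|^2/s\le C.\qedhere
\]
\end{proof}

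Since $h(0)=h'(0)=0$, the lemma shows that $h(s)/s$ starts at $0$ and has derivative between $0$ and $1+o(1)$. In particular, $0\le h(s)\le(1+o(1))s^2$.

\begin{lem}\label{lem_linear}
Let $\sqrt L/N\le s\le N\sqrt L$. Let $\xi$ be centered and log-concave with covariance $v^2\Sigma$, where $0<v\le N\sqrt L$. Then, except with probability at most $4e^{-c_N/\kappa}$,
\begin{equation}\label{eq_linear}
|\Lambda(s,\xi)-h(s)-v^2/2|\le L/N .
\end{equation}
\end{lem}

\begin{proof}
\emph{The mean.} For $0\le a\le1$, let $m_a$ and $A_a$ be the mean and covariance of $\mu_{s,a\xi}$. Put $b_a=\E\,\KL(\mu_{s,a\xi}\|\mu)$, which is finite. Let $\tau$ be the Stein kernel of $\xi$. Fact~\ref{fact_stein}, Cauchy--Schwarz and \eqref{eq_stable} give
\begin{equation}\label{eq_deriv}
\frac{d}{da}\E\Lambda(s,a\xi)=\E\ip{\xi}{m_a}=a\,\E\tr(\tau A_a)=av^2\big(1+o(1)\sqrt{b_a}/s\big).
\end{equation}
Since $\Lambda\ge0$, we have $\KL(\mu_{s,a\xi}\|\mu)\le a\ip{\xi}{m_a}+\frac s2\tr(\Sigma-A_a)$. By \eqref{eq_deriv} and \eqref{eq_trace}, $b_a\le C_N(L+\sqrt{Lb_a})$, so $b_a\le C_NL$. Integrating \eqref{eq_deriv} gives
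\begin{equation}\label{eq_mean}
\E\Lambda(s,\xi)=h(s)+v^2/2+o(1)L .
\end{equation}

\emph{Concentration.} Fact~\ref{fact_kls} for linear functions and the Gibbs principle give, for every $\eta$,
\[
|\E_\eta z|\le C\sqrt{\lambda_1}\,(1+\KL(\eta\|\mu)).
\]
The first inequality of Fact~\ref{fact_kls} now yields $\E|\Lambda(s,\xi)-\E\Lambda(s,\xi)|\le Cv\lambda_1(1+b_1)\le C_N\kappa L$. So with probability at least $\frac12$, the left side of \eqref{eq_linear} is at most $L/(3N)$.

To improve this probability, define for $j=1,2$
\[
\Lambda_j(\xi)=\sup\big\{\,j\,\E_\eta[sU+\ip{\xi}{z}]-\KL(\eta\|\mu)\ :\ \KL(\eta\|\mu)\le ML\,\big\}\le\Lambda(js,j\xi).
\]
Here $M$ depends only on $N$, and is chosen so that $\E\Lambda(2s,2\xi)\le(M-1)L$. This is possible by \eqref{eq_mean} with $2N$ in place of $N$. Each $\Lambda_j$ is Lipschitz with constant $C\sqrt{\lambda_1}ML$. By Fact~\ref{fact_kls}, there is an event $\mathcal G$ of probability at least $1-4e^{-c_N/\kappa}>\frac12$ on which both functions are within $L/(3N)$ of their means. In particular, $\Lambda_2(\xi)<ML$ on $\mathcal G$.

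Suppose that $\KL(\mu_{s,\xi}\|\mu)>ML$. Then $\eta=\mu_{as,a\xi}$ has relative entropy exactly $ML$ for some $a\in(0,1)$. Since $\Lambda\ge0$, this gives $\E_\eta[sU+\ip{\xi}{z}]\ge ML$, and so $\Lambda_2(\xi)\ge ML$.

Hence on $\mathcal G$ the unconstrained maximizer $\mu_{s,\xi}$ is admissible, and $\Lambda_1(\xi)=\Lambda(s,\xi)$. The event $\mathcal G$ meets the event of probability $\frac12$ found above. So $|\E\Lambda_1-h(s)-v^2/2|\le2L/(3N)$, and \eqref{eq_linear} holds throughout $\mathcal G$.
\end{proof}

Assume $\epsilon\le1$. Let $k\ge5$ be an integer that is large in terms of $\epsilon$, and take $N=k^2$. For a $\rho$-pair, $ax+a'y$ is centered and log-concave with covariance $(a^2+2\rho aa'+a'^2)\Sigma$. We apply Lemma~\ref{lem_linear} below to $O(k^2)$ such combinations, all with nonrandom parameters. By a union bound, we may assume that \eqref{eq_linear} holds for all of them.

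\textbf{Part (a).}
Take $p=L/\psi$, and let $\mathcal S=\{j\sqrt L/k:1\le j\le4k\}$. By \eqref{eq_w}, $I_x(s)=sf_0-\Lambda(s,sx)$, where $f_0$ is the minimum of $f_x$ on $B_x$. By Lemma~\ref{lem_ball}, the supremum of $I_x$ lies between $L-2\log L-1$ and $L$.

The bound $I_x(\sqrt L)\le L$ and \eqref{eq_linear} give $f_0\le3\sqrt L$. Since $h(2s)\ge2h(s)$, inequality \eqref{eq_linear} also gives
\[
I_x(4\sqrt L)\le2I_x(2\sqrt L)-4L+3L/N<I_x(2\sqrt L).
\]
So the concave function $I_x$ attains its maximum in $[0,4\sqrt L]$. The function $\Lambda(s,sx)$ is nondecreasing in $s$, so rounding the maximizer down to a multiple of $\sqrt L/k$ loses at most $3L/k$. For large $\psi$, there is therefore $s\in\mathcal S$ with $w_s(x,\cdot)\ge\psi^{1-4/k}$ on $B_x$. Choose $s'\in\mathcal S$ for $y$ in the same way.

Let $\beta=\frac35$. Convexity and Lemma~\ref{lem_hub} give
\[
h(\beta(s+s'))\le\tfrac12h(2\beta s)+\tfrac12h(2\beta s'),\qquad
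\tfrac12h(2\beta s)-\beta h(s)\le(1+o(1))\,\beta(2\beta-1)s^2 .
\]
By \eqref{eq_linear} with $\rho=0$,
\begin{align*}
\log\int w_s(x,z)^\beta w_{s'}(y,z)^\beta\mu(dz)
&=\Lambda\big(\beta(s+s'),\beta(sx+s'y)\big)-\beta\Lambda(s,sx)-\beta\Lambda(s',s'y)\\
&\le\Big(\beta(2\beta-1)+\frac{\beta^2-\beta}{2}\Big)(s^2+s'^2)+\frac{3L}{N}+o(1)L .
\end{align*}
The coefficient of $s^2+s'^2$ is $\beta(5\beta-3)/2=0$. Markov's inequality gives $\mu(B_x\cap B_y)\le\psi^{-6/5+6/k}$. By \eqref{eq_K}, $K_\psi(x,y)\le2/\psi+\psi^{-1/5+6/k}$. This proves (a).

\textbf{Part (b).}
Put $\gamma=\frac{1-\rho}{1+\rho}$. By Lemma~\ref{lem_hub} and continuity, there is $s>0$ with $L/2\le s^2\le3L$ and
\[
sh'(s)-h(s)+s^2/2=(1+\epsilon/8)L .
\]
Let $\xi=s(x+y)/(1+\rho)$ and $\eta=\mu_{s,\xi}$. The covariance of $\xi$ is $\frac{2s^2}{1+\rho}\Sigma$, and its cross-covariance with each of $x,y$ is $s\Sigma$. For $a=\pm\sqrt L/k$, inequality \eqref{eq_linear} and $h''\le C$ give
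\begin{align*}
\log\E_\eta e^{a(U-h'(s))}&=\Lambda(s+a,\xi)-\Lambda(s,\xi)-ah'(s)\le CL/k^2,\\
\log\E_\eta e^{a(\ip{x}{z}-s)}&=\Lambda(s,\xi+ax)-\Lambda(s,\xi)-as\le CL/k^2,
\end{align*}
and likewise for $y$. By Chernoff's bound, for large $\psi$ there is a set $E$ with $\eta(E)\ge\frac12$ on which $U-h'(s)$, $\ip{x}{z}-s$ and $\ip{y}{z}-s$ are all $O(\sqrt L/k)$.

On $E$, both $\log w_s(x,z)$ and $\log w_s(y,z)$ equal $(1+\epsilon/8)L+O(L/k)$, which exceeds $L$. Also on $E$, since $s^2/2\le(1+\epsilon/8)L$,
\[
\log\frac{d\eta}{d\mu}=sh'(s)-h(s)+\frac{s^2}{1+\rho}+O(L/k)
=(1+\epsilon/8)L+\frac{\gamma s^2}2+O(L/k)\le(1+\gamma+\epsilon/2)L .
\]
Thus $\mu(E)\ge\frac12\psi^{-1-\gamma-\epsilon/2}$.

The sets $\{w_s(x,\cdot)\ge\psi\}$ and $\{w_s(y,\cdot)\ge\psi\}$ are balls centered at $x$ and $y$. Each contains $E$ and has mass at most $1/\psi$. If one landmark lies in $E$ and all the others avoid both balls, then $x$ and $y$ share a cell. So for large $\psi$,
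\[
K_\psi(x,y)\ge\psi\,\mu(E)\,(1-2/\psi)^{\psi-1}\ge\psi^{-\gamma-\epsilon}.
\]
This proves (b). \qed

\subsection{Proof of Theorem \ref{thm_sharp}}

Scale $\mu$ so that $\|\Sigma\|=1$, and write $V=V(\mu)$. Under $\mu^{\otimes m}$, the vector $(f_x(z_j),f_y(z_j))_{j\le\psi}$ is a sum of $m$ i.i.d.\ centered vectors. In each summand, every entry has variance $1+V/4$. The two entries of one landmark have covariance $V/4$, and entries of different landmarks are uncorrelated.

By the central limit theorem, $\E K_\psi$ converges to the probability that $\arg\max_jG_j=\arg\max_jG_j'$. Here the $(G_j,G_j')$ are independent pairs of standard Gaussians with correlation $\rho_0=V/(4+V)$.

Choose $a$ with $P(G_1>a)=1/\psi$, so that $a^2=(2+o(1))\log\psi$. The limiting probability is at least
\[
\psi\,P(G_1>a,\,G_1'>a)\,(1-2/\psi)^{\psi-1}
=\psi\,e^{-(1+o(1))a^2/(1+\rho_0)}=\psi^{-\frac{1-\rho_0}{1+\rho_0}-o(1)},
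\]
and $\frac{1-\rho_0}{1+\rho_0}=\frac2{2+V}$. A centered standard exponential variable has variance $1$ and fourth moment $9$, so $V=8$. Its $m$-fold product has $r=m$, so the failure probability in Theorem~\ref{thm_fifth} tends to $0$ as $m\to\infty$. An exponent above $1/5$ there would contradict the displayed bound. \qed

\subsection{Proofs of Corollaries \ref{col_hub} and \ref{col_search}}

Let $O_j$ count the sample points whose nearest neighbor is the $j$-th point. Two points with the same nearest neighbor share a Voronoi cell of the other $n-2$ points. Theorem~\ref{thm_uniform} gives
\[
\E\sum_jO_j(O_j-1)\le n^2\,\E K_{n-2}\le Cn^{2-c},\qquad\E\sum_j\mu(\theta_j)^2=\E K_n\le Cn^{-c}.
\]
Markov's inequality gives Corollary~\ref{col_hub}, with $c/3$ in place of $c$.

For Corollary~\ref{col_search}, note that $\gamma=\frac{1-\rho}{1+\rho}<\frac15$. Choose $\epsilon'>0$ with $4\epsilon'<\min(\epsilon,\frac15-\gamma)$. Take $\psi=\lceil n^{5/6}\rceil$ and $t=\lceil\psi^{\gamma+2\epsilon'}\rceil$. For $i\ge2$, $(x_i,q)$ is a $0$-pair. If $C_{\rho,\epsilon}$ is large, Theorem~\ref{thm_fifth} and a union bound show that, with probability tending to $1$,
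\[
K_\psi(x_1,q)\ge\psi^{-\gamma-\epsilon'},\qquad K_\psi(x_i,q)\le\psi^{-1/5+\epsilon'}\quad\text{for all }i\ge2 .
\]
Condition on such data and query. The binomial score of $x_1$ has mean at least $\psi^{\epsilon'}$, and every other score has mean at most $1$ for large $n$. By Chernoff's bound, with probability tending to $1$ the first score exceeds $\psi^{\epsilon'}/2$ and all the others are at most $\log n$.

Computing $\Phi(q)$ takes $t\psi$ distance evaluations. The lists have expected total length at most $t+nt\psi^{-1/5+\epsilon'}\le2t\psi^{1+\epsilon'}$. By Markov's inequality, the total cost is at most $\psi^{1+\gamma+4\epsilon'}$ with probability tending to $1$. Since $\frac56(1+\gamma)=\frac5{3(1+\rho)}$, this proves (b).

Finally, $\E|q-x_1|^2=2(1-\rho)\tr\Sigma$, while $\E|q-x_i|^2=2\tr\Sigma$ for $i\ge2$. Each $q-x_i$ is log-concave with covariance at most $2\lambda_1I$, and $\tr\Sigma\ge r\lambda_1$. By Fact~\ref{fact_kls}, $x_1$ is the unique Euclidean nearest neighbor except with probability $Cne^{-c\sqrt r}$, which tends to $0$. \qed

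\end{document}
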